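# Sharp Depth-Width Trade-offs for Recurrent Networks via Topological Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bu, Zhang and Luo used topological entropy to bound from below the size of a neural network that approximates an interval map. We show that entropy determines the size of the network once a continuous encoder and decoder are allowed. The least number of ReLU units in a recurrent network that follows all orbits of a finite-dimensional system $f$, for all time and to any accuracy, lies between $h_{top}(f)$ and $\lfloor h_{top}(f)\rfloor+1$. The weights need not depend on $f$. One explicit network of depth $l$, width $m$ and state dimension $r\ge 2n+1$ serves all $n$-dimensional systems of entropy below $(1-n/r)\,l\log_2(m+1)$, and this threshold is sharp. For $C^\infty$ maps and piecewise monotone interval maps, the error can be made zero without adding ReLU units. For some $C^1$ maps no ReLU network achieves zero error.

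## 1. Introduction

A basic problem in the theory of neural networks is to find a quantity attached to a target function that tells us how deep and how wide a network must be. Telgarsky [Tel16] obtained lower bounds from the number of oscillations. Later work derived oscillations from the dynamics of the target, through its periods [CNPW19, CNP20] and its itineraries [SC21].

Bu, Zhang and Luo [BZL20] proposed topological entropy as this quantity. They showed that a scalar ReLU network of depth $l$ and width $m$ has entropy $O(l\log m)$. Approximating an interval map $f$ well therefore requires $m\ge\exp(\Omega(h_{top}(f)/l))$. In fixed coordinates this bound has no converse: $x\mapsto x^2$ has zero entropy, but ReLU networks of bounded size cannot approximate it arbitrarily well. Entropy, however, does not depend on coordinates. It is thus natural to ask for the smallest network $g$ such that
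$$f^k\approx D\circ g^k\circ E\qquad\text{for all }k\ge0,$$
where the encoder $E$ and the decoder $D$ are continuous and independent of $k$. The number of nonlinear units needed in a latent recurrent model has been studied experimentally [BHMD24]; see also [TT26].

In this work, we prove that the entropy lower bound holds in this setting, and that it is attained for every $f$ up to rounding. We also determine the effect of the state dimension. Continuity of the encoder on an $n$-dimensional space costs, in the worst case, exactly $n$ of the $r$ state coordinates.

If the encoder may be discontinuous, such a converse follows from ordinary symbolic coding. The known universality theorems below an entropy threshold are of this kind: they use Cantor models or Borel maps [Kri82, BFF02, Bur15, CM19]. On a connected space, a continuous encoder must pass from one codeword to another, and every point on the way must decode correctly at all future times.

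Our construction builds on several known ideas. Allowing $n$ bad coordinates at each point and scale comes from the superposition theorem of Kolmogorov and Ostrand [Kol57, Ost65]. The exponent $r-n$, and the two-scale general position argument in Lemma 9, come from the thick embeddings of Kolmogorov–Barzdin and Gromov–Guth [KB67, GG12]. The slicing in Theorem 8 is analogous to their lower bounds. General position modulo a prime is a device of Erdős, and markers are standard in symbolic dynamics [Kri82].

## 2. Preliminaries

### 2.1. Background on dynamical systems

Logarithms are to base 2, and $|\cdot|$ is the maximum norm. A *system* is a continuous map $f:X\to X$ of a nonempty compact subset of a Euclidean space. Its *dimension* is the covering dimension of $X$. Appendix A lists the facts about dimension that we use.

Put $d_k(x,x')=\max_{0\le j<k}|f^jx-f^jx'|$, and let $B_k(x,\epsilon)$ be the open $d_k$-ball. A set is *$(k,\epsilon)$-separated* if its points have pairwise $d_k$-distance at least $\epsilon$. Let $s_k(\epsilon,S)$ be the largest size of such a subset of $S$. Then
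$$h_{top}(f)=\lim_{\epsilon\to0}\limsup_{k\to\infty}\frac1k\log s_k(\epsilon,X).$$
The map $f$ is *asymptotically $h$-expansive* [Mis76] if
$$\lim_{\epsilon\to0}\ \sup_{\epsilon'>0}\ \limsup_{k\to\infty}\frac1k\log\sup_x s_k(\epsilon',B_k(x,\epsilon))=0.$$
The same definitions apply on any compact metric space.

### 2.2. Recurrent networks with ReLU units

**Definition 1.** Let $\sigma(t)=\max\{0,t\}$. The class $\mathcal R_r(l,m)$ consists of the maps $\mathbb R^r\to\mathbb R^r$ computed with $l$ layers of at most $m$ units. Each unit applies $\sigma$ to an affine function of the input and the earlier layers. The output is affine in the input and the units. For $\gamma\in\mathcal R_1(l,m)$, the *delay network* $\gamma^{[r]}\in\mathcal R_r(l,m)$ is
$$\gamma^{[r]}(z_0,\dots,z_{r-1})=(z_1,\dots,z_{r-1},\gamma(z_0)).$$

Let $\theta(u)=\operatorname{dist}(u,2\mathbb Z)$. Scalar functions act on vectors coordinatewise. For an integer $M\ge2$, the *zigzag* $Z_M(z)=\theta(Mz)$ maps $[0,1]$ to itself and satisfies
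$$Z_M(\theta(u))=\theta(Mu).\tag{1}$$
On $[0,1]$ we have $Z_{m+1}(z)=(m+1)\big(z+2\sum_{i=1}^m(-1)^i\sigma(z-\tfrac i{m+1})\big)$. By composition, $Z_M$ with $M=(m+1)^l$ is computed in $\mathcal R_1(l,m)$.

**Definition 2.** A map $g$ *simulates $f$ with error $\epsilon$* if there are a compact set $K$ with $g(K)\subset K$, a continuous map $E:X\to K$, and a continuous map $D$ from $K$ to the ambient space of $X$, such that
$$|Dg^kE(x)-f^k(x)|\le\epsilon\qquad\text{for all }x\in X,\ k\ge0.$$
It *simulates $f$* if this is possible for every $\epsilon>0$. It simulates $f$ *exactly* if this is possible for $\epsilon=0$.

**Lemma 3.** *Fix $K$, $E$ and $\epsilon>0$. Let $(*_\epsilon)$ be the statement that, for some $\delta>0$ and all $x,x',k,k'$,*
$$|g^kE(x)-g^{k'}E(x')|\le\delta\ \Longrightarrow\ |f^kx-f^{k'}x'|\le\epsilon .$$
*If there is a decoder with error $\epsilon$, then $(*_{3\epsilon})$ holds. If $(*_\epsilon)$ holds, then there is a Lipschitz decoder with error $\epsilon$.*

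*Proof.* The first claim follows from uniform continuity of $D$. For the second, put
$$D_i(z)=\inf_{x',k'}\Big\{(f^{k'}x')_i+\frac{\operatorname{diam}X}{\delta}\,|z-g^{k'}E(x')|\Big\}.$$
At $z=g^kE(x)$, one term equals $(f^kx)_i$ and every term is at least $(f^kx)_i-\epsilon$. ∎

## 3. Informal statement of the results

The first result identifies entropy with the number of nonlinear units.

**Theorem 4** (Informal version of Corollary 12). *If $h_{top}(f)$ is finite and not an integer, then simulating $f$ takes exactly $\lceil h_{top}(f)\rceil$ ReLU units. For delay networks of depth $l$, the critical width is $2^{h_{top}(f)/l}-1$.*

The second result adds the state dimension to the trade-off.

**Theorem 5** (Informal version of Corollary 13). *Let $r\ge2n+1$ and $H\ge(r-n)l$. At depth $l$ and state dimension $r$, the width needed to simulate all $n$-dimensional systems of entropy at most $H$ is, up to an absolute constant factor,*
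$$r\cdot2^{H/((r-n)l)}.$$

The third result concerns zero error.

**Theorem 6** (Informal version of Theorem 14 and Proposition 15). *For $C^\infty$ maps and piecewise monotone interval maps, $\lfloor h_{top}(f)\rfloor+1$ units suffice for exact simulation. For some $C^1$ maps of finite entropy, no number of units suffices.*

## 4. Topological entropy and the size of recurrent networks

### 4.1. The lower bound

We first count the orbits of a network that start in an affine subspace. The proof combines the usual count of linear regions [STR18] with the coding of a piecewise affine map by its pieces [Buz97a]. Write $\Phi(m,d)=\sum_{j\le d}\binom mj$.

**Lemma 7.** *Let $g\in\mathcal R_r(l,m)$, let $K$ be compact with $g(K)\subset K$, and let $\Pi$ be an affine subspace of dimension $d$. For the map $g$,*
$$s_k(\delta,K\cap \Pi)\le\Phi(m,d)^{lk}\,(1+2\operatorname{diam}K/\delta)^d .$$
*If $g$ is a delay network and $\Pi$ is parallel to a coordinate subspace, then $\Phi(m,d)^{lk}$ can be replaced by $(m+1)^{ld\lceil k/r\rceil}$.*

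*Proof.* On a $d$-dimensional affine space, $m$ affine functions have at most $\Phi(m,d)$ patterns of positive and nonpositive values. Apply this to $lk$ consecutive layers. This splits $\Pi$ into at most $\Phi(m,d)^{lk}$ sets on each of which $z\mapsto(z,gz,\dots,g^{k-1}z)$ is affine.

The orbit segments that start in $K$ and in one such set lie in a $d$-dimensional affine space, within a ball of radius $\operatorname{diam}K$. Comparing volumes gives the second factor.

For a delay network, the entries of the orbit segment are numbers $\gamma^j(z_i)$ with $j\le\lceil k/r\rceil$. It then suffices to split each of the $d$ free coordinates into $(m+1)^{l\lceil k/r\rceil}$ intervals. ∎

The case $n=0$ of the next theorem extends the ReLU bound of [BZL20] to simulation. The case $n>0$ shows that dimension has a cost even when it carries no entropy.

**Theorem 8.** *Let $0\le n\le r$, and suppose that $g\in\mathcal R_r(l,m)$ simulates $\mathrm{id}\times f$ on $[0,1]^n\times X$. Then*
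$$h_{top}(f)\le l\log\Phi(m,r-n)\le lm .$$
*If $g$ is a delay network, then $h_{top}(f)\le(1-n/r)\,l\log(m+1)$.*

*Proof.* Take a simulation with error $\epsilon<1/3$, and take $\delta$ from $(*_{3\epsilon})$. Let $\Sigma$ be the set of points of $\mathbb R^r$ with at least $n$ coordinates in $\delta\mathbb Z$. We claim that $E([0,1]^n\times\{x\})$ meets $\Sigma$ for each $x$. This is trivial for $n=0$.

For $n\ge1$, the complement of $\Sigma$ is the union of the relatively open faces $F$ of the grid $\delta\mathbb Z^r$ of codimension $j<n$. Such a face fixes $z_i=c_i$ for $i$ in a set $S$ of size $j$, and confines each other coordinate to an open interval $I_i$. It lies in the open set
$$V_F=\Big\{z:\ z_i\in I_i\text{ for }i\notin S,\quad |z_i-c_i|<\min_{i'\notin S}\operatorname{dist}(z_{i'},\delta\mathbb Z)\text{ for }i\in S\Big\},$$
which has diameter at most $\delta$. For $z\in V_F$, the set $S$ consists of the $j$ coordinates closest to $\delta\mathbb Z$, so $z$ and $j$ determine $F$. Hence no point lies in more than $n$ of the sets $V_F$.

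If the claim failed for $x$, the preimages of these sets under $E(\cdot,x)$ would cover $[0,1]^n$. They would have diameter at most $3\epsilon<1$, contradicting Lemma 16(c).

Choose $z_x\in\Sigma\cap E([0,1]^n\times\{x\})$ for each $x$. By $(*_{3\epsilon})$, the map $x\mapsto z_x$ takes $(k,4\epsilon)$-separated sets injectively to $(k,\delta)$-separated sets. Finitely many translates of $(r-n)$-dimensional coordinate subspaces cover $K\cap\Sigma$. Apply Lemma 7 to each of them, let $k\to\infty$, and then let $\epsilon\to0$. ∎

### 4.2. Encoding one block

In this subsection and the next, $\dim X\le n$, $r\ge2n+1$, and $A$ is a finite alphabet. An *$A$-cover* is an open cover $(U_a)_{a\in A}$ of $X$. Given $q$ such covers, a word $a\in A^q$ is *valid at $x$* if, for every $i$, the point $x$ lies in the member of the $i$-th cover indexed by $a_i$.

An *input* consists of $q$ covers and a continuous map $u:X\to\mathbb R^r$. The next lemma writes a valid word into $u$ by a bounded continuous perturbation.

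**Lemma 9.** *Let $\beta>1$ satisfy $\beta^{r-n}>|A|$, and let $q$ be large. One can assign to each input a continuous map $v:X\to\mathbb R^r$ with $|v-u|\le5$ so that the following holds. If $v,v'$ are assigned to two inputs and*
$$|\theta v(x)-\theta v'(x')|\le\beta^{-q},$$
*then some word is valid both at $x$ for the first input and at $x'$ for the second.*

*Proof.* Choose $\beta_0\in(1,\beta)$ with $\beta_0^{r-n}>|A|$, and put $Q=\lceil\beta_0^q\rceil$. Implied constants do not depend on $q$. The choices in Steps 1 and 2 do not depend on the input.

*Step 1: short lists.* Call two words *adjacent* if they differ in at most $2n+2$ places. A word is adjacent to at most $V=(q|A|)^{2n+2}$ words. Choose independent uniform points $\xi_a\in[0,2)^r$ for $a\in A^q$.

An *$a$-simplex* is the convex hull of points $\xi_{b_j}+2\nu_j$, $0\le j\le n$, where each word $b_j$ is adjacent to $a$, $\nu_j\in\mathbb Z^r$, and $|\nu_j-\nu_0|\le1$. Repetitions are allowed. For $z\in Q^{-1}\mathbb Z^r\cap[0,1]^r$, let $\Lambda(z)$ be the set of words $a$ such that some point $y$ of some $a$-simplex has $|\theta y-z|\le1/Q$.

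Up to translation by $2\mathbb Z^r$, there are $O(V^{n+1})$ choices of the $b_j$ and $\nu_j$. Rounding the barycentric coordinates of $y$ to multiples of $1/Q$ leaves $O(Q^n)$ possibilities and moves $y$ by $O(1/Q)$.

For fixed barycentric coordinates, some $\xi_b$ has total coefficient at least $1/(n+1)$. Conditioned on the other random points, $y$ is then uniform on a cube with side between $2/(n+1)$ and $2$. So it satisfies $|\theta y-z|=O(1/Q)$ with probability $O(Q^{-r})$. For large $q$ we obtain
$$\Pr[a\in\Lambda(z)]=O(V^{n+1}Q^{n-r})\le\tfrac12|A|^{-q}.$$

This event depends only on the $\xi_b$ with $b$ adjacent to $a$. Any $sV^2$ words include $s$ whose sets of adjacent words are pairwise disjoint. Independence and a union bound give $\Pr[\,|\Lambda(z)|\ge sV^2]\le2^{-s}$. Take $s=\lceil r\log(Q+1)\rceil+1$. We can then fix the points $\xi_a$ so that every list has size at most $\ell=sV^2=q^{O(1)}$.

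*Step 2: general position.* A *node* is a pair $(z,a)$ with $z\in Q^{-1}\mathbb Z^r$ and $a\in\Lambda(\theta z)$. Color the classes of nodes modulo $2\mathbb Z^r$ so that distinct classes with $|\theta z-\theta z'|\le7/Q$ have distinct colors. A greedy coloring uses at most $\chi=30^r\ell$ colors.

Take a prime $p=q^{O(1)}$ with $p>2^r(2^r\chi)^r$. Assign to each color $c$ a vector $w_c\in\{0,\dots,p-1\}^r$ with the following property. The vectors of any $r+1$ or fewer distinct colors are affinely independent modulo $p$, even after arbitrary sign changes of their entries. The vectors can be chosen one at a time, since each must avoid at most $2^r(2^r\chi)^r$ proper affine subspaces of $\mathbb F_p^r$.

Place a node $(z,a)$ of color $c$ at
$$\pi(z,a)=z+\frac{w_c}{pQ}.$$

*Step 3: the map $v$.* Fix an input. All partitions of unity below come from Lemma 16(a), so at most $n+1$ members are positive at any point.

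Take a partition of unity $(\rho_b)_{b\in A^q}$ such that $b$ is valid wherever $\rho_b>0$. Order $A^q$ linearly. Define a word $a(x)$ by setting $a(x)_i=b_i$, where $b$ is the first word with $\sum_{b'\le b}\rho_{b'}(x)\ge i/q$. Such a word $b$ has $\rho_b(x)>0$, so $a(x)$ is valid at $x$.

The $i$-th letter is constant near $x$ unless $i/q$ equals one of the partial sums at $x$. These sums take at most $n+1$ positive values. Hence each $x$ has an open neighborhood $O_x$ and a vector $\nu(x)\in\mathbb Z^r$ such that, throughout $O_x$:

- the word $a(x)$ is valid;
- $a(\cdot)$ differs from $a(x)$ in at most $n+1$ places;
- $|u-2\nu(x)|<2$.

If $O_x$ meets $O_{x'}$, then $a(x)$ and $a(x')$ are adjacent and $|\nu(x)-\nu(x')|\le1$. Take a partition of unity $(\rho_x)$ for the cover $(O_x)$, and put
$$y=\sum_x\rho_x\cdot\big(\xi_{a(x)}+2\nu(x)\big).$$
Then $|y-u|\le4$, and each value $y(x)$ lies in an $a$-simplex for some word $a$ valid at $x$. Therefore the open sets
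$$\{x:\ |y(x)-z|<1/Q\text{ and }a\text{ is valid at }x\},$$
indexed by the nodes $(z,a)$, cover $X$. Take a partition of unity $(\rho_{z,a})$ for this cover, and put $v=\sum\rho_{z,a}\,\pi(z,a)$. Then $|v-y|\le2/Q$, so $|v-u|\le5$.

*Step 4: decoding.* Call a node *active* at a point if its weight there is positive. A node active at $x$ has $|v(x)-z|\le3/Q$. Suppose that $|\theta v(x)-\theta v'(x')|\le\beta^{-q}\le1/Q$, and that no node active at $x$ has the same word as a node active at $x'$. Then all these nodes are distinct modulo $2\mathbb Z^r$, and their points $\theta z$ are within $7/Q$ of each other. So they have distinct colors.

There is an isometry $\phi$, composed of sign changes and a translation by $2\mathbb Z^r$, with $|v(x)-\phi v'(x')|\le\beta^{-q}$. List as $P_0,\dots,P_t$ the points $pQ\,\pi(z,a)$ for the nodes active at $x$ and the points $pQ\,\phi\pi(z,a)$ for those active at $x'$. Here $t\le2n+1\le r$.

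These are integer vectors, congruent modulo $p$ to sign changes of the vectors $w_c$. Thus the matrix with columns $P_j-P_0$ has a nonzero integer $t\times t$ minor. Its entries are $O(p)$. Moreover,
$$pQ\,\big(v(x)-\phi v'(x')\big)=\sum_{j=1}^t\lambda_j(P_j-P_0)\qquad\text{with }\sum_{j=1}^t|\lambda_j|\ge1,$$
because the left side is a difference of convex combinations on disjoint index sets. Cramer's rule gives $|v(x)-\phi v'(x')|=\Omega(p^{-r}Q^{-1})$. This exceeds $\beta^{-q}$ for large $q$, a contradiction. ∎

### 4.3. Encoding an infinite sequence

We now write one block after another. The decoder is not told the time, so it must also be able to find where the blocks begin.

Let $(U_{t,a})_{a\in A}$, for $t=0,1,\dots$, be $A$-covers. Write $(x,t)\sim(x',t')$ if $x\in U_{t,a}$ and $x'\in U_{t',a}$ for some letter $a$.

**Proposition 10.** *Let $g=Z_M^{[r]}$, and let $L\ge1$ be an integer with $|A|<M^{L(r-n)/r}$. There are a continuous map $u:X\to\mathbb R^r$, a positive multiple $P$ of $L$, a number $\delta>0$ and a compact interval $J\subset(0,1)$ with the following properties, where $E=\theta\circ u$.*

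*(i) If $|g^kE(x)-g^{k'}E(x')|\le\delta$, then $k\equiv k'\pmod{rP}$ and $(x,\lfloor k/L\rfloor)\sim(x',\lfloor k'/L\rfloor)$.*

*(ii) For all $x$ and $j\ge0$, at least $r-n$ coordinates of $M^{jP}u(x)$ lie in $J+2\mathbb Z$.*

*Proof.* Choose $\beta>1$ and $\alpha<M$ with $|A|<\beta^{r-n}$ and $\beta^{r/L}<\alpha$.

*Step 1: markers and data words.* Number the $M$ closed intervals of monotonicity of $Z_M$, which we call laps. The points that follow a given itinerary $w$ of length $T$ form an interval of length $M^{-T}$. Let $c(w)$ be its midpoint. Say that $z$ *spells* $w$ if $|z-c(w)|\le M^{-T}/4$. The points $z,\dots,Z_M^{T-1}z$ then lie in the prescribed laps, at distance at least $M^{-T}/4$ from their endpoints.

Choose $b$ so large that $M^b\ge r(2b+6)$ and $M-2r\alpha^{1-b}\ge\alpha$. Put $\mu=2b+6$. Cut $r$ disjoint pieces $w^{(0)},\dots,w^{(r-1)}$ of length $\mu$ from a de Bruijn word of order $b$. These are the *markers*. No word of length $b$ occurs twice among them.

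A *data word* is a word of length $T$ that contains none of the $2r$ prefixes and suffixes of length $b$ of the markers. The number $R_T$ of data words satisfies $R_{T+1}\ge MR_T-2rR_{T+1-b}$, where $R_0=1$ and terms with negative index are zero. Induction gives $R_{T+1}\ge\alpha R_T$, so $R_T\ge\alpha^T$.

Choose $T\ge\mu$ such that $P=\mu+T+12$ is a multiple of $L$. Put $q=rP/L$ and $R=R_T$. For large $T$, Lemma 9 applies and $R\ge3\beta^q$.

Let $\kappa$ be the piecewise linear map of $[0,1]$ that fixes $0$ and $1$ and sends $(i-\frac12)/R$ to the $i$-th smallest midpoint of a data word. All its slopes are at least $RM^{-T}$. Extend it to an odd function with $\kappa(y+2)=\kappa(y)+2$. Then $\theta\kappa=\kappa\theta$ and $|\kappa(y)-y|\le1$.

*Step 2: the encoder.* Divide the *positions* $s=0,1,\dots$ into frames of length $P$, numbered from $0$. Each frame consists of a marker field of length $\mu$, a gap of length $6$, a data field of length $T$, and another gap of length $6$.

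Start with $u=0$ and treat the fields in order. For a field beginning at position $s$, replace $u$ by $M^{-s}y$, where $y$ is defined as follows.

- For a marker field, obtain $y$ from $M^su$ by Lemma 17 with $\Gamma_i=c(w^{(i)})+2\mathbb Z$.
- For the data field of frame $j$, apply Lemma 9 to $M^su$ and the covers numbered $(j-1)q,\dots,jq-1$, using arbitrary covers if $j=0$. Call the result $v_j$. Obtain $\tilde v_j$ from $v_j$ by Lemma 17 with $\Gamma_i=(\mathbb Z+\frac12)/R$, and put $y=\kappa(\tilde v_j)$.

In both cases $|y-M^su|\le7$. So the maps converge uniformly to a continuous limit, again called $u$. For a field of length $T'$, all later steps together change $M^su$ by at most $14M^{-T'-6}<M^{-T'}/4$. This gives (ii), with $J=[M^{-\mu}/4,\,1-M^{-\mu}/4]$, and the following two facts.

(a) For each $x$ and each field, with starting position $s$, all but at most $n$ indices $i$ are *good*. This means that $\theta(M^su_i(x))$ spells $w^{(i)}$ in a marker field, and spells a data word in a data field.

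(b) If the data field of frame $j$ begins at $s$, then $|\kappa^{-1}\theta(M^su)-\theta v_j|\le5/(4R)$.

*Step 3: synchronization.* By (1), $g^kE(x)=(\zeta_k,\dots,\zeta_{k+r-1})$, where $\zeta_{rs+i}=\theta(M^su_i(x))$. Call this entry *track $i$ at position $s$*. Define $\zeta'$ from $x'$ in the same way. By uniform continuity we can choose $\delta$ so that the hypothesis of (i) implies
$$|\zeta_{k+e}-\zeta'_{k'+e}|<M^{-T}/4\qquad(0\le e\le2rP).\tag{2}$$

Put $j=\lfloor k/(rP)\rfloor+1$, so that (2) covers all of frame $j$ of $\zeta$. Write $k'+(jrP-k)=rs+i_0$ with $0\le i_0<r$. Then (2) compares track $i$ of $\zeta$ at position $jP+t$ with track $i'=(i+i_0)\bmod r$ of $\zeta'$ at position $s+t$ or $s+t+1$. Which of the two occurs depends only on $i$.

The positions $s,\dots,s+\mu$ meet at most one gap. That gap cannot meet both their first $b+1$ and their last $b+1$ members. So one of these two runs lies in a single field $F$.

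Since $r>2n$, some index $i$ is good for $x$ in the marker field of frame $j$ while $i'$ is good for $x'$ in $F$. By (2), the prefix or the suffix of length $b$ of $w^{(i)}$ occurs in the word spelled by track $i'$ in $F$. Hence $F$ is a marker field, $i'=i$, and the occurrence is at the same place in the marker. Thus $i_0=0$ and $s=j'P$, where $j'=\lfloor k'/(rP)\rfloor+1$. This proves $k\equiv k'\pmod{rP}$.

Finally, (2), (b) and the slope bound on $\kappa$ give
$$|\theta v_j(x)-\theta v_{j'}(x')|\le\frac{5}{4R}+\frac1{4R}+\frac5{4R}\le\beta^{-q}.$$
Lemma 9 provides a common valid word. The covers numbered $\lfloor k/L\rfloor$ and $\lfloor k'/L\rfloor$ occupy the same place in the two inputs, which proves (i). ∎

### 4.4. The trade-off

**Theorem 11.** *Let $r\ge2n+1$, and let $p\ge1$ be an integer. The map $(Z_M^{[r]})^p$ simulates every system $f$ of dimension at most $n$ with*
$$h_{top}(f)<p\,(1-n/r)\log M .$$

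*Proof.* Fix $\epsilon>0$. For large $L_0$, a maximal $(L_0,\epsilon/2)$-separated set $A$ satisfies $|A|<M^{pL_0(r-n)/r}$. Apply Proposition 10 with $L=pL_0$ and
$$U_{t,a}=f^{-tL_0}\big(B_{L_0}(a,\epsilon/2)\big).$$
Suppose that $|g^{pk}E(x)-g^{pk'}E(x')|\le\delta$. Then $k=tL_0+e$ and $k'=t'L_0+e$ for some $0\le e<L_0$. Moreover, $f^{tL_0}x$ and $f^{t'L_0}x'$ lie in a common ball $B_{L_0}(a,\epsilon/2)$. Hence $|f^kx-f^{k'}x'|<\epsilon$, and Lemma 3 supplies the decoder. ∎

**Corollary 12.** *Let $f$ be a system of finite entropy $h$.*

*(a) The least number $N(f)$ of ReLU units in a network that simulates $f$ satisfies $h\le N(f)\le\lfloor h\rfloor+1$.*

*(b) Some delay network of depth $l$ and width $m$ simulates $f$ if $m+1>2^{h/l}$. None does if $m+1<2^{h/l}$.*

*Proof.* A network with $N$ units belongs to $\mathcal R_r(N,1)$ for some $r$. The lower bounds are Theorem 8 with $n=0$. For the upper bounds use Theorem 11 with $p=1$ and $r$ large, taking $M=2^{\lfloor h\rfloor+1}$ in (a) and $M=(m+1)^l$ in (b). ∎

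**Corollary 13.** *Let $r\ge2n+1$, and let $\mathcal S$ be the class of systems of dimension at most $n$ and entropy at most $H$.*

*(a) If $H<(1-n/r)\,l\log(m+1)$, a single delay network in $\mathcal R_r(l,m)$ simulates all of $\mathcal S$. If $H>(1-n/r)\,l\log(m+1)$, some member of $\mathcal S$ is simulated by no such network.*

*(b) Let $H\ge(r-n)l$, and put $m_0=r\,2^{H/((r-n)l)}$. If $m\ge m_0$, a single network in $\mathcal R_r(l,m)$ simulates all of $\mathcal S$. If $m\le m_0/6$, some member of $\mathcal S$ is simulated by no network in $\mathcal R_r(l,m)$.*

*Proof.* The positive part of (a) is Theorem 11 with $p=1$. For that of (b), take $p=r$ and $M=(\lfloor m/r\rfloor+1)^l$. The map $(Z_M^{[r]})^r=Z_M\times\dots\times Z_M$ belongs to $\mathcal R_r(l,m)$, and $(r-n)\log M>H$.

For the negative parts, apply Theorem 8 to the product of the identity on $[0,1]^n$ with a subshift of entropy $H$, such as a beta-shift. This proves (a). In (b), put $d=r-n$, so that $d>r/2$. From $dl\le H\le lm$ we get $m\ge d$, and hence $\Phi(m,d)\le(\mathrm em/d)^d$. Therefore $m\ge(d/\mathrm e)\,2^{H/(dl)}>m_0/6$. ∎

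The condition $r\ge2n+1$ cannot be weakened. By Lemma 16(e), if $r\le2n$, then no map of $\mathbb R^r$ simulates even the identity on a certain $n$-dimensional complex.

### 4.5. Examples

The recurrence
$$\zeta_{k+3}=1-|2\zeta_k-1|$$
uses one ReLU unit. By Theorem 11 it simulates every continuous interval map of entropy less than $2/3$. By conjugacy, so does $\zeta_{k+3}=4\zeta_k(1-\zeta_k)$.

The tent map $t_\alpha$ with slope $\alpha\in(1,2]$ has entropy $\log\alpha$. So the critical width for simulating $t_\alpha^k$ with a delay network of depth $l$ is $\alpha^{k/l}-1$.

Finally, consider a smooth flow on a compact invariant subset of $\mathbb R^3$, such as the Lorenz attractor. The entropy of its time-$\Delta$ map is proportional to $\Delta$. Once it is below $4/7$, the recurrence above with delay $7$ in place of $3$ simulates that map.

## 5. Relationship between topological entropy and exact simulation

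### 5.1. Smooth maps and piecewise monotone maps

By Lemma 18(a), the next theorem applies to both classes. The coloring in its proof is the one used for coding with side information [Wit76], and the matrix $C$ is a superimposed code [KS64].

**Theorem 14.** *Let $f$ be an asymptotically $h$-expansive system with $h_{top}(f)<l\log(m+1)$. Then some network of depth $l$ and width $m$ simulates $f$ exactly.*

*Proof.* Put $M=(m+1)^l$, and fix $n\ge\max\{1,\dim X\}$. Let $C$ be a $c\times r$ matrix of zeros and ones with the following property. For any set of at most $2n$ columns and any member of that set, some row is $1$ on this member and $0$ on the others. A random matrix with $c=O_n(\log r)$ has this property with positive probability. Put $r'=r+2c$. Choose $r\ge2n+1$ large and $\eta>0$ small so that
$$h_{top}(f)+\eta<\frac{r-n}{r'}\log M.$$

*Step 1: covers that record every scale.* Choose $\epsilon_1>\epsilon_2>\dots\to0$ such that, for all $\epsilon'>0$,
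$$\limsup_k\frac1k\log\sup_xs_k(\epsilon',B_k(x,4\epsilon_j))<\frac{\eta}{2^j(2n+1)}.\tag{3}$$
Let $\tau$ be a multiple of $r'$. Let $A_0$ be a maximal $(\tau,\epsilon_1)$-separated set, let $A_1$ have $\lceil2^{\eta\tau}\rceil$ elements, and put $A=A_0\times A_1\times\{0,1\}$. For large $\tau$ we have $|A|<M^{\tau(r-n)/r'}$.

The *level* of an index $t\ge0$ is the number $j$ such that $t+1$ is an odd multiple of $2^{j-1}$. We put $x$ in $U_{t,(a_0,a_1,a_2)}$ if:

- $f^{t\tau}x\in B_\tau(a_0,\epsilon_1)$;
- $a_2$ is the parity of the level of $t$;
- $a_1$ is *allowed* at $(x,t)$, in the sense defined next.

Put $N_0=1$, and choose increasing powers of two $N_j\ge2^j$. A *$j$-block* is an interval of $N_j$ indices that starts at a multiple of $N_j$. For $j\ge1$ it contains $N_j/2^j$ indices of level $j$. Select from them $2n+1$ disjoint groups of size $g_j=\lfloor N_j/(2^j(2n+1))\rfloor$, in the same way in each $j$-block.

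Color a maximal $(N_j\tau,\epsilon_{j+1})$-separated set so that distinct points at $d_{N_j\tau}$-distance less than $4\epsilon_j$ have distinct colors. If $N_j$ is large, then by (3) a greedy coloring can use the words of $A_1^{g_j}$ as colors. Apply Lemma 16(d) to the $d_{N_j\tau}$-balls of radius $\epsilon_{j+1}$ around these points. Label each resulting closed set with the color of a ball containing it.

Let $t$ be the $e$-th index of the $i$-th group in the $j$-block starting at $t_0$. If $f^{t_0\tau}x$ lies in a set of the $i$-th family, allow only the $e$-th symbol of that set's label. In all other cases allow every symbol. This defines open covers.

We claim that, if $t,t'\ge2N_j$,
$$(x,t+e)\sim(x',t'+e)\ \text{ for all }|e|\le2N_j\quad\Longrightarrow\quad d_\tau(f^{t\tau}x,f^{t'\tau}x')<2\epsilon_{j+1}.\tag{4}$$

First, $t\equiv t'\pmod{N_j}$. Otherwise $t'-t$ is an odd multiple of some $2^i<N_j$. Some $t+e$ with $0\le e<2N_j$ has level $i+2$, and then $t'+e$ has level $i+1$. This contradicts the agreement of the bits $a_2$.

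It remains to show, by induction on $j$, that agreement along two $j$-blocks makes the corresponding orbit segments closer than $2\epsilon_{j+1}$. For $j=0$ this follows from the letters $a_0$. For $j\ge1$, the induction hypothesis makes the segments closer than $2\epsilon_j$. Their starting points are both covered by one of the $2n+1$ families, so they lie in balls of the same color. The centers of these balls are closer than $4\epsilon_j$, and therefore coincide. This proves (4).

Let $u$, $P$ and $J$ be given by Proposition 10 for these covers, with $L=r\tau/r'$.

*Step 2: remembering the past.* Condition (4) involves earlier indices, which the zigzag forgets. We recover them with linear operations.

Put $\mathbb T=\mathbb R/2\mathbb Z$ and $\omega=2/(M+1)$. Define $\Theta_s:\mathbb T^r\to[0,1]^{r'}$ by
$$\Theta_s(y)=\theta\big(y,\ Cy,\ Cy+(-1)^s\omega\mathbf 1\big).$$
Since $M\omega=-\omega$ in $\mathbb T$, we have $Z_M\Theta_s(y)=\Theta_{s+1}(My)$. Let $Y_s\subset\mathbb T^r$ be the closure of the set of points $M^{s'}u(x)$ with $x\in X$ and $s'\equiv s\pmod{2P}$, $s'\ge0$.

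The map $\Theta_s$ is injective on $Y_s$. Indeed, suppose that $\Theta_s(y)=\Theta_s(y')$. Then $y_i'=\pm y_i$ for each $i$. Also $Cy=Cy'$, because $\theta(t)$ and $\theta(t+\omega')$ determine $t\in\mathbb T$ whenever $\omega'\notin\mathbb Z$. Choose $e\ge0$ with $P\mid s+e$. By Proposition 10(ii), $M^ey_i$ and $M^ey_i'$ both lie in $J$ for all but $2n$ indices $i$. For these indices $y_i'=y_i$, because $J\cap(-J)=\emptyset$ in $\mathbb T$. The property of $C$ now gives $y=y'$.

Distinct points with $My=My'$ are at distance at least $2/M$. By compactness, there is $\lambda\in(0,\frac12)$ such that $|\Theta_s(y)-\Theta_s(y')|>2\lambda$ for all such pairs in every $Y_s$. Hence
$$\Psi_s(y,w)=(My,\ \lambda w+\Theta_s(y))$$
is a continuous injection from $Y_s\times[0,2]^{r'}$ to $Y_{s+1}\times[0,2]^{r'}$.

*Step 3: the network.* The network $G$ and its encoder $\hat E$ have five components.

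| Component | Initial value | Update |
|---|---|---|
| $z\in\mathbb R^{r'}$ | $\Theta_0(u(x))$ | $Z_M^{[r']}(z)$ |
| $w\in\mathbb R^{r'}$ | $0$ | $(w_1,\dots,w_{r'-1},\lambda w_0+z_0)$ |
| clock in $\mathbb R^2$ | $(1,0)$ | rotation of order $2Pr'$ |
| copy of $x$ | $x$ | identity |
| timer | $1$ | multiplication by $1/2$ |

Only the first component uses ReLU units. At time $r's$ we have $z=\Theta_s(y)$ with $y=M^su(x)$, and the next $r'$ steps apply $\Psi_s$ to $(y,w)$.

The state $G^k\hat E(x)$ determines $x$ and $k$. So we may define $D(G^k\hat E(x))=f^kx$. It suffices to prove that $D$ is uniformly continuous, since it then extends to the compact invariant closure of its domain.

Consider a sequence of pairs with $|G^k\hat E(x)-G^{k'}\hat E(x')|\to0$. We may pass to subsequences. If $k$ or $k'$ stays bounded, the timer gives $k=k'$ eventually, and $|x-x'|\to0$. Hence $|f^kx-f^{k'}x'|\to0$.

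Otherwise $k,k'\to\infty$. The clock eventually gives $k\equiv k'$ modulo $2Pr'$, and so also modulo $\tau$. Put $s=\lceil k/r'\rceil$ and $s'=\lceil k'/r'\rceil$. The maps $\Theta_s$ and $\Psi_s$ are finitely many homeomorphisms of compact sets onto their images. Therefore, for each fixed $e\in\mathbb Z$, the distance in $\mathbb T^r$ between $M^{s+e}u(x)$ and $M^{s'+e}u(x')$ tends to zero.

Put $t=\lfloor k/\tau\rfloor$ and $t'=\lfloor k'/\tau\rfloor$. In Proposition 10, the state at time $tL$ is $\theta(M^{t\tau/r'}u(x))$. So part (i) gives $(x,t+e)\sim(x',t'+e)$ eventually, for each fixed $e$. By (4), $|f^kx-f^{k'}x'|\to0$. ∎

### 5.2. An obstruction beyond entropy

**Proposition 15.** *There is a $C^1$ diffeomorphism of a compact surface, necessarily of finite entropy, that no ReLU network simulates exactly.*

*Proof.* Let $f$ be the map of Lemma 18(c), and suppose that $g$ simulates it exactly. Replace $K$ by the closure of $\bigcup_kg^kE(X)$. Then $D(K)=X$ and $Dg=fD$.

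Cover $K$ by finitely many closed subsets $K_i$ on which $g$ is affine. Let $\Omega$ be the compact space of sequences $(z_j,i_j)_{j\in\mathbb Z}$ with $z_{j+1}=g(z_j)$ and $z_j\in K_{i_j}$. The map $D(z_0)$ intertwines the shift on $\Omega$ with $f$. It is onto by compactness, because $D(g^kK)=X$ for all $k$.

For small $\epsilon$, all sequences in a ball $B_k(\cdot,\epsilon)$ of $\Omega$ share $i_0,\dots,i_{k-1}$. Separation at scale $\epsilon'$ is visible on the coordinates $-W,\dots,k+W$, where $W$ depends only on $\epsilon'$. The ball contains boundedly many index sequences on this window. For each of them, the volume argument of Lemma 7 bounds the number of separated points independently of $k$.

So the shift on $\Omega$ is asymptotically $h$-expansive. By Lemma 18(b), $f$ is a factor of a subshift, a contradiction. ∎

## 6. Conclusion

We have shown that topological entropy determines, up to rounding, the number of ReLU units needed to simulate a system. Thus no lower bound on this number that remains valid under continuous encoding and decoding, at every positive accuracy, can beat the entropy bound by more than one unit. Stronger bounds appear when the state dimension is limited or when zero error is required.

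These results count only the recurrent block. By uniform approximation, the decoder can be replaced by a ReLU network that works for all times, and the encoder by one that works up to any given time. We give no bound on the sizes of these two networks, and the encoder carries information about the entire orbit. It would be interesting to know how the trade-off changes when the encoder must be small. We also leave open the case of integer entropy, and whether the factor $1-1/r$ is needed for interval maps.

## Appendix A. Facts on dimension and entropy

**Lemma 16** ([HW41] for (a)–(c), [Ost65] for (d), [Mat03] for (e)). *Let $X$ be a compact metric space with $\dim X\le n$.*

*(a) Every open cover of $X$ has a subordinate partition of unity with finitely many nonzero members, at most $n+1$ of which are positive at any point.*

*(b) Closed subsets of $X$ have dimension at most $n$. For $j\ge n$, every continuous map from a closed subset of $X$ to the sphere $S^j$ extends to $X$.*

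*(c) (Lebesgue) In any finite open cover of $[0,1]^n$ by sets of diameter less than $1$, some point lies in $n+1$ members.*

*(d) Every open cover of $X$ is refined by $2n+1$ finite families, each consisting of pairwise disjoint closed sets, such that every point is covered by at least $n+1$ of the families.*

*(e) (van Kampen–Flores) Every continuous map from the $n$-skeleton of the $(2n+2)$-simplex to $\mathbb R^{2n}$ identifies two points lying in disjoint faces.*

**Lemma 17.** *Let $\dim X\le n$, and let $v:X\to\mathbb R^r$ be continuous. For each coordinate $i$, let $\Gamma_i\subset\mathbb R$ be a two-sided arithmetic progression with step at most $\eta$. There is a continuous map $\tilde v$ with $|\tilde v-v|\le\eta$ such that, for every $x$, we have $\tilde v_i(x)\in\Gamma_i$ for all but at most $n$ indices $i$.*

*Proof.* This is the standard push into the $n$-skeleton of the grid $\prod_i\Gamma_i$. Proceed for $j=r,\dots,n+1$. For each of the finitely many closed $j$-faces $F$ meeting the image, redefine $v$ on $v^{-1}(F)$ by extending its restriction $v^{-1}(\partial F)\to\partial F$, using Lemma 16(b). No point leaves a closed grid box that contains it. ∎

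**Lemma 18.**

*(a) [Buz97b, MS80] $C^\infty$ self-maps of compact manifolds and continuous piecewise monotone interval maps are asymptotically $h$-expansive.*

*(b) [BFF02] Every asymptotically $h$-expansive homeomorphism of a compact metric space is a continuous factor of a two-sided subshift on a finite alphabet.*

*(c) [DN05] Some $C^1$ diffeomorphism of a compact surface is not a continuous factor of any such subshift.*
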